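\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\boot}{\mathtt{boot}}
\newcommand{\diff}{\,\mathrm{d}}

\title{Privacy of the Bootstrap:\\ A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bootstrap sample may omit an individual or contain several copies of their record, and a privacy analysis must account for both effects. The main theorem of \citet{wca} does so for an arbitrary mechanism in the framework of $f$-differential privacy ($f$-DP). Its known proofs either solve a constrained optimization problem case by case or convert to $(\ep,\delta)$-DP and back. We give a direct proof of about one page. The two errors of any test are determined by three rejection probabilities, and convexity reduces the required inequality to two extreme configurations, each of which is settled by the definition of the bound. The proof covers all tradeoff functions and does not use their symmetry. We also give a short proof of the resulting composition limit, which says that $B$ bootstrap runs of a $(\mu/\sqrt{(2-2/\ee)B})$-Gaussian DP mechanism are asymptotically $\mu$-Gaussian DP.
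\end{abstract}

\section{Introduction}
Statistical conclusions drawn from confidential data should protect the people in the data and should come with a measure of uncertainty. \textit{Differential privacy} (DP) \citep{dwork} addresses the first requirement, and the bootstrap \citep{efron} is a general tool for the second. To combine them, one runs a private mechanism on resamples of the dataset. The privacy cost of doing so is not obvious, because resampling hides a record when it is left out and exposes it more when it is drawn repeatedly.

\citet{wca} bounded this cost in the $f$-DP framework of \citet{drs}. Their main theorem states that a mechanism which is $f_i$-DP for groups of size $i$, for each $i$, is $C_p(g)$-DP when run on one bootstrap sample. Here $p$ is the probability that a given record is drawn, $g$ is a mixture of the $f_i$, and $C_p$ is the subsampling operator. Their composition results, and the privacy of their confidence intervals, rest on this theorem.

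Two proofs are available. The direct proof of \citet{wca} develops the properties of the mixture, including its symmetry, and verifies a coupling by a multinomial calculation. It then solves a convex program with five constraints by exhibiting Karush--Kuhn--Tucker multipliers in four regimes, and matches the solution to a piecewise formula for $C_p$. The second route, which they also describe and which is the shortest we know of, starts from the $(\ep,\delta)$-DP bound of \citet[Theorem 10]{bbg}. Written out in full, it converts each $f_i$ to a privacy profile, applies advanced joint convexity and a coupling, changes the parameter $\ep$, and rebuilds a tradeoff function by the symmetrization result of \citet[Proposition E.1]{drs}. The answer must then be identified with the mixture through convex conjugates.

\paragraph{Our contributions}
We prove the theorem in full generality by following a single rejection rule. The new step is Lemma~\ref{lem:three}, an inequality about three numbers in an interval, whose proof takes four sentences. It uses only that $C_p(g)$ is convex, is non-increasing, and lies below the two curves in its definition. It replaces the optimization problem of the first proof, and it replaces advanced joint convexity and both conversions of the second. We need no formula for $C_p(g)$ and no symmetry of $g$. We then reprove the asymptotic composition theorem of \citet{wca} from one factorization of a characteristic function. This argument also allows the sample size to grow with the number of bootstrap samples.

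\paragraph{Related work}
\citet{ullman} and \citet{bbg} analyzed subsampling by comparing three samples, which contain the original record, its replacement, or neither. We use the same comparison. Our coupling is also the one used by \citet{bbg} and \citet{wca}, generated in the opposite order so that its marginals are evident. \citet{drs} introduced $C_p$ and proved their subsampling theorem through $(\ep,\delta)$-DP. \citet{bu} gave a direct testing argument for Poisson sampling when a record is added or removed, and these two directions correspond to the two endpoint cases of Lemma~\ref{lem:three}. \citet{wsyss} independently obtained a mixture inequality and an $f$-DP analog of advanced joint convexity, the latter by duality. The description of the mixture as a minimum appears in the proofs of \citet{wca} and in \citet[Lemma 2]{cadir}. \citet{dette} extended the results of \citet{wca} to the $m$ out of $n$ bootstrap.

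For composition, \citet{zhu} used characteristic functions for privacy accounting, and \citet{pandey} related limits of tradeoff functions to Le Cam's theory of experiments. Our passage from characteristic functions to tradeoff functions is a standard step of that theory.

\paragraph{Organization}
Section~\ref{sec:background} fixes the definitions. Section~\ref{sec:privacy} states the results and explains the arguments, first for one bootstrap sample and then for many. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:proofs} contains the complete proofs.

\section{Background on $f$-differential privacy}\label{sec:background}
This section collects the notation and the standard facts that we use, following \citet{drs}.

A \textit{mechanism} $\cM$ assigns a random output to each dataset $D\in\cX^n$. We write $D\simeq_k D'$ when $D$ and $D'$ differ in at most $k$ positions.\footnote{This is the usual convention for group privacy. It is also the one used in the proof of \citet{wca}, where the guarantee for groups of size $k$ is applied to resamples that differ in fewer than $k$ positions if records coincide.}

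\begin{definition}[tradeoff function and $f$-DP: \citealp{drs}]
A rejection rule $\psi$, with values in $[0,1]$, for testing $P$ against $Q$ has errors $\alpha_\psi=\EE_P\psi$ and $\beta_\psi=1-\EE_Q\psi$. The \textit{tradeoff function} of the pair is $T_{P,Q}(\alpha)=\inf\{\beta_\psi:\alpha_\psi\le\alpha\}$. A mechanism is \textit{$f$-DP for groups of size $k$} if $T_{\cM(D),\cM(D')}\ge f$ whenever $D\simeq_k D'$. It is \textit{$f$-DP} if this holds for $k=1$.
\end{definition}

Let $\Id(x)=1-x$. The tradeoff functions are exactly the convex, continuous, non-increasing functions $f$ on $[0,1]$ with $0\le f\le\Id$ \citep[Proposition 1]{drs}. We write $f^{-1}(y)=\inf\{x\in[0,1]:f(x)\le y\}$, and call $f$ \textit{symmetric} if $f=f^{-1}$.

\begin{definition}[subsampling operator: \citealp{drs}]\label{def:Cp}
For $p\in[0,1]$ and a function $g$ on $[0,1]$ with $0\le g\le\Id$, let $g_p=pg+(1-p)\Id$ and $C_p(g)=\min\{g_p,g_p^{-1}\}^{**}$. That is, $C_p(g)$ is the largest lower semicontinuous convex function on $[0,1]$ lying below both $g_p$ and $g_p^{-1}$.
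\end{definition}

We have $0\le C_p(g)\le\Id$, so this convex function attains its minimum at $1$ and is non-increasing. It is continuous because it is convex and lower semicontinuous on $[0,1]$. Hence it is a tradeoff function.

\paragraph{Gaussian DP and composition}
The following facts from \citet{drs} are needed only in Section~\ref{sec:comp}. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let
\[
G_\mu(\alpha)=T_{\cN(0,1),\cN(\mu,1)}(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu).
\]
A $G_\mu$-DP mechanism is called \textit{$\mu$-Gaussian DP} ($\mu$-GDP), and it is $G_{k\mu}$-DP for groups of size $k$. If $f=T_{P,Q}$, then $f^{\otimes B}:=T_{P^B,Q^B}$ depends only on $f$, and $B$ independent runs of an $f$-DP mechanism are jointly $f^{\otimes B}$-DP.

\section{Privacy analysis of the bootstrap by convexity}\label{sec:privacy}
We first treat one bootstrap sample and an arbitrary mechanism, and then compose many runs of a GDP mechanism. The proofs are in Appendix~\ref{app:proofs}.

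\subsection{The $f$-DP guarantee for one bootstrap sample}\label{sec:single}
For $D=(x_1,\ldots,x_n)$, let $\boot(D)\in\cX^n$ list the records at $n$ independent uniform indices. Throughout, we write
\[
p_i=\binom ni\Big(\frac1n\Big)^i\Big(1-\frac1n\Big)^{n-i},\qquad p=1-p_0,\qquad \underline w=(w_1,\ldots,w_n)=\Big(\frac{p_1}{p},\ldots,\frac{p_n}{p}\Big).
\]
Thus $w_i$ is the probability that a given index is drawn $i$ times, given that it is drawn at all.

\begin{definition}[mixture of tradeoff functions: \citealp{wca}]\label{def:mix}
Let $\underline f=(f_1,\ldots,f_n)$ be tradeoff functions. For $\alpha\in(0,1)$, choose $\alpha_1,\ldots,\alpha_n\in[0,1]$ with $\sum_iw_i\alpha_i=\alpha$ such that one number $C\le0$ is a subgradient of $f_i$ at $\alpha_i$ for every $i$. For $\alpha\in\{0,1\}$, take every $\alpha_i=\alpha$. Set $\mix(\underline w,\underline f)(\alpha)=\sum_iw_if_i(\alpha_i)$.
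\end{definition}

Matching the slopes is the optimality condition for dividing a type I error among the components. This known fact is all that we need about the mixture, and we include its short proof.

\begin{lemma}\label{lem:mix}
The function $g=\mix(\underline w,\underline f)$ is well defined, $0\le g\le\Id$, and
\[
g\Big(\sum_iw_ia_i\Big)\le\sum_iw_if_i(a_i)\qquad\text{for all }a_1,\ldots,a_n\in[0,1].
\]
\end{lemma}

The next lemma accounts for the privacy gained when a record is left out.

\begin{lemma}[three numbers in an interval]\label{lem:three}
Let $0\le g\le\Id$, and suppose that $0\le u\le v\le1$ satisfy
\begin{equation}\label{eq:uv}
g(u)\le1-v\qquad\text{and}\qquad g(1-v)\le u.
\end{equation}
Then, for every $p\in[0,1]$ and all $a,b,c\in[u,v]$,
\begin{equation}\label{eq:three}
C_p(g)\big(pa+(1-p)c\big)\le1-pb-(1-p)c.
\end{equation}
\end{lemma}

Geometrically, take $a=u$ and $b=v$, and let $c$ move from $u$ to $v$. The pair of errors $\big(pa+(1-p)c,\ 1-pb-(1-p)c\big)$ travels along a segment that starts on or above the graph of $g_p$ and ends on or above the graph of $g_p^{-1}$. Any convex function below both graphs is therefore below the whole segment.

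\begin{theorem}[{\citealp[Section 3.1]{wca}}]\label{thm:single}
Let $f_1,\ldots,f_n$ be tradeoff functions, and suppose that $\cM$ is $f_i$-DP for groups of size $i$, for $i=1,\ldots,n$. Then $\cM\circ\boot$ is $C_p(\mix(\underline w,\underline f))$-DP.
\end{theorem}

The original statement takes the $f_i$ to be symmetric, which our proof does not require. In the proof, $a$, $b$ and $c$ are the probabilities that a fixed test rejects when the resample contains the original record, its replacement, or neither. Group privacy applies to every pair of these three situations, so \eqref{eq:uv} holds for the smallest and largest of the three probabilities. The theorem is then \eqref{eq:three}.

\subsection{Asymptotic composition}\label{sec:comp}
For $s>0$, let
\[
F_s=C_p\big(\mix(\underline w,(G_s,G_{2s},\ldots,G_{ns}))\big).
\]
By Theorem~\ref{thm:single}, running an $s$-GDP mechanism on $B$ independent bootstrap samples is $F_s^{\otimes B}$-DP. \citet{wca} found the limit of this guarantee by estimating three moments of the privacy loss, with and without $C_p$, and applying the central limit theorem for $f$-DP. We use the characteristic function instead. After subtracting it from $1$, the integrand splits into two factors of order $s$, so the limit follows from first derivatives.

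\begin{lemma}\label{lem:cf}
The function $F_s$ is the tradeoff function between $\mathrm{Uniform}(0,1)$ and the distribution with density $|F_s'|>0$. For every purely imaginary $z$,
\begin{equation}\label{eq:cf}
1-\int_0^1|F_s'(x)|^z\diff x=\sum_{k=1}^nw_k\int_0^\infty(V_k^z-1)(V_k^{1-z}-1)\,\varphi\Big(y+\frac{ks}2\Big)\diff y,
\end{equation}
where $V_k=1-p+p\,\ee^{ksy}$.
\end{lemma}

\begin{theorem}[{\citealp[Section 3.2]{wca}}]\label{thm:comp}
Fix $n$ and $\mu>0$, and let $\mu_B>0$ satisfy $\mu_B\sqrt{(2-2/\ee)B}\to\mu$. Then, uniformly on $[0,1]$,
\[
\lim_{B\to\infty}F_{\mu_B}^{\otimes B}=G_\nu\ge G_\mu,\qquad\text{where}\quad\nu=\mu\sqrt{\frac{(2-1/n)\,(1-(1-1/n)^n)}{2-2/\ee}}.
\]
\end{theorem}

\begin{remark}\label{rmk:growing}
If $n\to\infty$ together with $B$, at any relative rate, the same proof gives the limit $G_\mu$. The additional step is given at the end of Appendix~\ref{app:comp}.
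\end{remark}

\section{Conclusion}\label{sec:conclusion}
The $f$-DP guarantee of the bootstrap follows from a coupling, Jensen's inequality, and the fact that a convex function on an interval is largest at an endpoint. The argument also explains the convex envelope in $C_p$. A test's rejection probability without the record can lie between its rejection probabilities with the two competing records, and its position there gives the weights of a convex combination. Lemma~\ref{lem:three} does not involve the sampling scheme, and Remark~\ref{rmk:other} applies it to two others. We have not addressed whether the bound can be improved for particular mechanisms, or the statistical inference results of \citet{wca}.

\appendix
\section{Proofs for Section~\ref{sec:privacy}}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:single}}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Consider minimizing $\sum_iw_if_i(a_i)$ over $a\in[0,1]^n$ with $\sum_iw_ia_i=\alpha$. For $\alpha\in\{0,1\}$ there is only one feasible point, so let $\alpha\in(0,1)$. Averaging the inequalities $f_i(a_i)\ge f_i(\alpha_i)+C(a_i-\alpha_i)$ with weights $w_i$ shows that every choice allowed by Definition~\ref{def:mix} attains the minimum.

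To see that such a choice exists, take a minimizer $(\alpha_i)$, which exists by compactness. If $\alpha_i>0$ and $\alpha_j<1$, the one-sided derivatives satisfy $f_i'(\alpha_i-)\le f_j'(\alpha_j+)$. This is convexity when $i=j$, and otherwise it holds because moving a little type I error from component $i$ to component $j$ cannot lower the sum. Hence $C=\max_{i:\alpha_i>0}f_i'(\alpha_i-)\in(-\infty,0]$ is a common subgradient. Thus $g(\alpha)$ equals the minimum, and $0\le g\le\Id$ follows from $0\le f_i\le\Id$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Since $F=C_p(g)$ is non-increasing, it suffices to take $a=u$ and $b=v$. The left side of \eqref{eq:three} is convex in $c$ and the right side is affine, so it suffices to take $c\in\{u,v\}$. For $c=u$, the first inequality in \eqref{eq:uv} gives
\[
F(u)\le g_p(u)\le1-pv-(1-p)u.
\]
For $c=v$, the second gives $g_p(1-v)\le pu+(1-p)v$, and therefore
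\[
F\big(pu+(1-p)v\big)\le g_p^{-1}\big(pu+(1-p)v\big)\le1-v.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $g=\mix(\underline w,\underline f)$. The law of $\boot(D)$ does not depend on the order of the records, so we may take the neighboring datasets to be $D=(x_1,x_2,\ldots,x_n)$ and $D'=(x_1',x_2,\ldots,x_n)$.

Let $Z_0$ list the records at $n$ independent uniform indices from $\{2,\ldots,n\}$; if $n=1$, let $Z_0=D$. Independently, let $S\subseteq\{1,\ldots,n\}$ contain each position independently with probability $1/n$. Obtain $Z_1$ and $Z_2$ from $Z_0$ by overwriting the positions in $S$ with $x_1$ and with $x_1'$, respectively. Each position then independently receives each of the $n$ indices with probability $1/n$, so $Z_1\sim\boot(D)$ and $Z_2\sim\boot(D')$.

Fix a rejection rule $\psi$. For $d\in\cX^n$ let $r(d)=\EE\,\psi(\cM(d))$, and for $j=0,1,2$ let $r_j=\EE[r(Z_j)\mid S\ne\emptyset]$. When $S=\emptyset$, all three samples equal $Z_0$, which is independent of $S$. The errors of $\psi$ for testing $\cM(\boot(D))$ against $\cM(\boot(D'))$ are therefore
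\begin{equation}\label{eq:errors}
\alpha_\psi=pr_1+(1-p)r_0,\qquad\beta_\psi=1-pr_2-(1-p)r_0.
\end{equation}
Write $\EE_i$ for expectation given $|S|=i$. On this event, $Z_j\simeq_iZ_k$ for all $j,k\in\{0,1,2\}$. Lemma~\ref{lem:mix}, Jensen's inequality and group privacy give, in turn,
\[
g(r_j)\le\sum_{i=1}^nw_if_i\big(\EE_i\,r(Z_j)\big)\le\sum_{i=1}^nw_i\,\EE_if_i\big(r(Z_j)\big)\le\sum_{i=1}^nw_i\,\EE_i\big[1-r(Z_k)\big]=1-r_k.
\]
The same inequality for the rule $1-\psi$ reads $g(1-r_j)\le r_k$. Hence $u=\min_jr_j$ and $v=\max_jr_j$ satisfy \eqref{eq:uv}. By \eqref{eq:errors} and Lemma~\ref{lem:three} with $(a,b,c)=(r_1,r_2,r_0)$, we conclude that $\beta_\psi\ge C_p(g)(\alpha_\psi)\ge C_p(g)(\alpha)$ whenever $\alpha_\psi\le\alpha$.
\end{proof}

\begin{remark}\label{rmk:other}
The proof uses only that the resample is obtained from $Z_0$ by overwriting an independent set of positions. With $m$ positions and $p_i=\binom mi n^{-i}(1-1/n)^{m-i}$, it gives the $m$ out of $n$ version of \citet{dette}. For sampling $m<n$ records without replacement, draw $Z_0$ without replacement from $x_2,\ldots,x_n$, and let $S$ be a uniform singleton with probability $m/n$ and empty otherwise. This gives the guarantee $C_{m/n}(f_1)$ of \citet{drs}.
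\end{remark}

\subsection{Proofs for Section~\ref{sec:comp}}\label{app:comp}

\begin{proof}[Proof of Lemma~\ref{lem:cf}]
The function $G_\sigma$ has slope $-\ee^\lambda$ at $\Phi(-\lambda/\sigma-\sigma/2)$, where its value is $\Phi(\lambda/\sigma-\sigma/2)$. By Definition~\ref{def:mix}, the mixture $g$ of $G_s,\ldots,G_{ns}$ therefore satisfies
\[
g(A(\lambda))=A(-\lambda),\qquad g'(A(\lambda))=-\ee^\lambda,\qquad\text{where}\quad A(\lambda)=\sum_{k=1}^nw_k\Phi\Big(-\frac\lambda{ks}-\frac{ks}2\Big).
\]
So $g$ is a convex decreasing bijection of $[0,1]$, equal to its inverse, with slope $-1$ at its fixed point $x^*=A(0)$.

We next verify the shape of $F_s$, which is due to \citet{drs}. Let the graph of $H$ consist of the arc of $g_p$ over $[0,x^*]$, the reflection of this arc in the diagonal, and the segment from $(x^*,g_p(x^*))$ to $(g_p(x^*),x^*)$. The pieces meet with slope $-1$, so $H$ is convex, and $H=H^{-1}$. Since $F_s$ is convex and lies below both arcs, $F_s\le H$. For $x\ge x^*$, put $y=g(x)\le x^*$, so that $x=g(y)\le g_p(y)$. As $H'\ge-1$ to the right of $x^*$,
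\[
x+H(x)\le g_p(y)+H(g_p(y))=g_p(y)+y=1-p+p(x+y)=x+g_p(x).
\]
Thus $H\le g_p$ on $[0,1]$, and so also $H=H^{-1}\le g_p^{-1}$. Definition~\ref{def:Cp} now gives $F_s=H$.

In particular, $|F_s'|$ is a positive non-increasing probability density on $(0,1)$. By the Neyman--Pearson lemma, an optimal level $\alpha$ test of the uniform distribution against this density rejects on $[0,\alpha]$, and its type II error is $F_s(\alpha)$. This proves the first claim.

For $0<x<x^*$, write $V=|g_p'(x)|$. At the reflected point $g_p(x)$, the slope of $F_s$ is $-1/V$, and the change of variables has Jacobian $V$. On the segment, $1-|F_s'|^z$ vanishes. Hence
\[
\int_0^1\big(1-|F_s'|^z\big)\diff x=\int_0^{x^*}\big[(1-V^z)+V(1-V^{-z})\big]\diff x=\int_0^{x^*}(V^z-1)(V^{1-z}-1)\diff x.
\]
Substitute $x=A(\lambda)$ with $\lambda>0$, so that $V=1-p+p\,\ee^\lambda$, and then $\lambda=ksy$ in the $k$th term. This gives \eqref{eq:cf}.
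\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Fix a purely imaginary $z$, and divide the $k$th integrand of \eqref{eq:cf} by $s^2$. As $s\to0$, the quotient tends to $z(1-z)p^2k^2y^2\varphi(y)$. Since $1\le V_k\le\ee^{ksy}$, we have
\[
|V_k^z-1|\le|z|\log V_k\le|z|\,ksy,\qquad|V_k^{1-z}-1|\le|1-z|(V_k-1)\le|1-z|\,ksy\,\ee^{ksy}.
\]
For $s\le1$, the modulus of the quotient is therefore at most
\begin{equation}\label{eq:dom}
|z(1-z)|\,k^2y^2\varphi(y-ks/2)\le|z(1-z)|\,k^2y^2\ee^{ky/2}\varphi(y).
\end{equation}
Dominated convergence and the binomial moment $\sum_kp_kk^2=2-1/n$ yield
\begin{equation}\label{eq:limit}
\lim_{s\to0}\frac1{s^2}\Big(1-\int_0^1|F_s'|^z\diff x\Big)=\frac{z(1-z)}2\,p^2\sum_{k=1}^nw_kk^2=\frac{z(1-z)}2\,p\Big(2-\frac1n\Big).
\end{equation}

Let $L_B$ be the log-likelihood ratio of $B$ independent copies of the pair in Lemma~\ref{lem:cf}, with $s=\mu_B$. Since $B\mu_B^2\,p(2-1/n)\to\nu^2$, under the null hypothesis
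\[
\EE\,\ee^{zL_B}=\Big(\int_0^1|F_{\mu_B}'|^z\diff x\Big)^B\longrightarrow\exp\Big(-\frac{z(1-z)\nu^2}2\Big).
\]
By L\'evy's continuity theorem, $L_B$ converges in distribution to $\cN(-\nu^2/2,\nu^2)$. So the quantile function $q_B$ of $\ee^{L_B}$ converges at each $t\in(0,1)$ to $\exp(\nu\Phi^{-1}(t)-\nu^2/2)$. The Neyman--Pearson test accepts on the smallest values of the likelihood ratio, so for $\alpha\in(0,1)$,
\[
F_{\mu_B}^{\otimes B}(\alpha)=\int_0^{1-\alpha}q_B(t)\diff t\longrightarrow\int_0^{1-\alpha}\ee^{\nu\Phi^{-1}(t)-\nu^2/2}\diff t=G_\nu(\alpha).
\]
Here the integrands are bounded by $\sup_Bq_B(1-\alpha)<\infty$. At $\alpha\in\{0,1\}$, both functions equal $1-\alpha$. The convergence is uniform because the functions are monotone and the limit is continuous.

It remains to check that $\nu\le\mu$, that is, $p(2-1/n)\le2-2/\ee$. This is clear for $n=1$. For $n\ge2$,
\[
-\log p_0=\sum_{j\ge1}\frac1{jn^{j-1}}\le1+\frac1{2n}+\frac1{3n(n-1)}\le1+\frac5{6n}.
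\]
Hence $p\le1-\frac1\ee+\frac5{6\ee n}\le(1-\frac1\ee)(1+\frac1{2n})$, because $\ee>8/3$. Multiplying by $2(1-\frac1{2n})$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:growing}]
Now $p\to1-1/\ee$ and $p_k\to\ee^{-1}/k!$ for each $k$, while $w_k\le2/k!$ for all $n$ (with $w_k=0$ for $k>n$). The bound \eqref{eq:dom} does not involve $n$. Integrating its left side shows that, for $s\le1$, the $k$th integral in \eqref{eq:cf} has modulus at most $s^2|z(1-z)|k^2(1+k^2/4)$. Dominated convergence thus applies to each integral and to the sum over $k$. Since $\sum_kk^2\ee^{-1}/k!=2$, the limit in \eqref{eq:limit} becomes $\frac12z(1-z)(2-2/\ee)$. The convergence of $F_{\mu_B}^{\otimes B}$ follows as before, with $\nu=\mu$.
\end{proof}

\end{document}
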